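# The Noise Floor of Evolutionary Distances in Stationary Substitution Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gronau, Moran and Yavneh showed that the error of an evolutionary distance can be reduced by fitting the distance function to the substitution model. We ask how small the error can become when the model may be chosen as well. We consider two DNA sequences of length $k$ that descend, for equal times, from an ancestor at equilibrium under a known finite-state continuous-time Markov process. Sites may interact, and error means the worst normalized mean square error over a fixed range $[t_0,t_1]$ of divergence times.

For reversible processes the error is at least $(2+\ln(t_1/t_0)-o(1))/(k\ln 4)$. A random walk on a modular surface shows that the constant $1/\ln 2$ obtained for narrow ranges is best possible. Irreversibility cannot improve the order $1/k$ if the sites are independent four-state chains. When irreversibility and interaction are both allowed, the best possible order on the range $[1,2]$ is exactly $1/k^2$.

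## 1 Introduction.

A distance based method can only be as good as the distances it is given. Gronau, Moran and Yavneh [10] observed that a substitution model usually admits many additive distances, which they call *substitution rate (SR) functions*, and that these differ greatly in their normalized mean square error (NMSE). They found the best SR function for every path in Kimura's two-parameter (K2P) model.

Even the best function leaves some error, because short paths carry few substitutions and long paths are saturated. With 500 sites in the K2P model, tuning the rates as well as the SR function gives a predicted relative error of about 7.9% (Section 4.3). A richer process might do much better. It could have hidden rate classes, preferred directions of substitution, or interactions between distant sites. This raises two questions: **(a)** is there a floor that no model and no distance function can pass, and how high is it? **(b)** is the familiar relative error of order $1/\sqrt{k}$ merely a consequence of assuming independent sites?

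We answer **(a)** for reversible processes. If a sequence has entropy $H$, the Cramér–Rao bound on the NMSE is at least $2/H$ at every divergence time. Somewhere in any range $[t_0,t_1]$ it is at least
$$\frac{2+\ln(t_1/t_0)}{H}.$$
For 500 nucleotides, this means a relative error above 5.3% at every time, and above 9.7% somewhere in every hundredfold range of times. Neither the constant 2 nor the coefficient of the logarithm can be increased. For $k$ independent sites over $q$ letters, the least predicted NMSE of an SR function in a continuous-time reversible model is $(2+o(1))/(k\ln q)$ as $q\to\infty$.

The answer to **(b)** is given in Table 1. To beat $1/\sqrt k$, one must give up both independence and reversibility. The error can then be reduced to order $1/k$, and no further.

| | independent four-state sites | arbitrary interactions |
|---|---|---|
| **reversible** | $k^{-1/2}$ | $k^{-1/2}$ |
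| **not necessarily reversible** | $k^{-1/2}$ | $k^{-1}$ |

Table 1: **The best possible relative error.** Each entry is the order of the root mean square relative error, in the worst case over divergence times in $[1,2]$, for the best stationary process of the class and the best estimator. The two taxa are equidistant from their ancestor.

Earlier work in phylogenetics optimizes accuracy within a given model, through the distance formula [3, 8, 10, 17] or through the rate of the marker [7, 18]. Irreversible models with interacting sites appear in [14], and distance estimators for such models in [4]. We know of no earlier determination of the best accuracy over all models.

The closest results come from the study of thermodynamic uncertainty relations [2]. Ito and Dechant [12] proved that the Fisher information about elapsed time decreases along a Markov process. For diffusions they also proved the differential inequality that appears below as Lemma 3.1(2). Nishiyama and Hasegawa [16] bounded this information for jump processes by the entropy production divided by $2t^2$. Our pointwise bound $2/H$ follows directly from theirs, and we do not claim it as a new inequality. What we add for reversible processes is the cost of covering a range of times, and a process that attains the pointwise bound asymptotically with a prescribed number of states. Hadar et al. [11] obtained a similar sharp law per bit for estimating a correlation. In their setting the estimating party keeps unlimited data, whereas here both observations have only $k$ letters. Bounds by entropy production say nothing about processes with one-way transitions, and our results for irreversible processes use other arguments.

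Section 2 sets up the problem and relates it to SR functions. Section 3 studies how information about time decays. Sections 4 and 5 treat reversible and irreversible processes, and Section 6 lists what remains open. The construction on the modular surface is completed in Appendix A.

## 2 Modelling the Divergence of Two Sequences.

### 2.1 Sequence processes.

**Definition 2.1 (Sequence process).** *A sequence process consists of a finite set $\Omega$, a rate matrix $\mathbf R$ on $\Omega$ with a strictly positive stationary distribution $\Pi$, and a map $\sigma$ assigning an observed sequence to each state. It is* reversible *if $\Pi(x)\mathbf R(x,y)=\Pi(y)\mathbf R(y,x)$ for all $x,y$, and* fully observed *if $\sigma$ is one-to-one. Its* entropy *$H$ is the Shannon entropy, in nats, of $\sigma(X)$ for $X\sim\Pi$.*

For DNA sequences of length $k$ we have $H\le k\ln 4$. A state may describe a whole sequence, so arbitrary interactions are allowed. It may also contain unobserved variables, such as the rate classes of the sites.

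Two taxa at *divergence time* $t$ are generated by drawing an ancestor from $\Pi$ and running two conditionally independent copies of the process for time $t/2$. Let $\mathbf F_t$ be the joint distribution of their observed sequences. In the reversible case, $\mathbf F_t$ is the distribution of $(\sigma(X_0),\sigma(X_t))$ for the stationary chain, and the position of the ancestor is immaterial.

An *estimator* $\widehat t$ is any function of the two sequences. It may use full knowledge of the process.

**Definition 2.2 (Error and precision).** *The* error *of a process on a range of times is*
$$\mathcal E[t_0,t_1]=\inf_{\widehat t}\ \sup_{t_0\le t\le t_1}\mathsf E_t\Big[\big(\widehat t/t-1\big)^2\Big].$$
*Its* precision *at time $t>0$ is $\Phi(t)=t^2I(t)$, where $I(t)=\sum_z \mathbf F_t'(z)^2/\mathbf F_t(z)$ is the Fisher information.*

Such sums run over the support, which is the same for all $t>0$. The quantity $1/\Phi(t)$ is the Cramér–Rao bound on the NMSE. To include biased estimators we use the van Trees inequality with the cosine-squared prior [6].

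**Lemma 2.3 (van Trees).** *If $I\le \bar I$ on an interval of length $W$, then every estimator satisfies $\sup_t\mathsf E_t[(\widehat t-t)^2]\ge(\bar I+4\pi^2/W^2)^{-1}$, the supremum being over that interval.*

### 2.2 Substitution rate functions.

A substitution model in [10] is a set of stochastic matrices closed under products. An SR function is a positive function $\Delta$ on it that is additive under products and real powers. Under a fixed process, the resulting distance between our two taxa is $d=ct$ for some constant $c$. An estimate $\widehat d$ therefore has the same relative error as the estimator $\widehat t=\widehat d/c$. This remains true when the SR function, and hence $c$, is selected from the data. So lower bounds on $\mathcal E$ apply to all SR functions, including adaptive ones.

Precision is also exactly what the best SR function achieves. Let $\mathcal L$ be a linear space of commuting matrices, all reversible with respect to $\Pi$. Let $\mathcal C\subset\mathcal L$ be an open convex cone of irreducible rate matrices. We call $\{e^{\mathbf R}:\mathbf R\in\mathcal C\}$ a *continuous-time reversible model*. Its additive functions are $\Delta(e^{\mathbf R})=\ell(\mathbf R)$, with $\ell$ linear on $\mathcal L$ [10, Lemma 3.6].

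Write $\mathbf R$ and $\ell$ as vectors $R$ and $\ell$ in dual bases. Let $\mathbf J$ be the Fisher information matrix of one site on a path with substitution matrix $e^{\mathbf R}$. The maximum likelihood estimate from $k$ independent sites has asymptotic covariance $\mathbf J^{-1}/k$. The *predicted NMSE* of $\Delta$ is thus $\ell^T\mathbf J^{-1}\ell/(k(\ell^TR)^2)$.

**Lemma 2.4.** *The least predicted NMSE of an additive function is $1/(k\Phi(1))$, where $\Phi$ is the precision of a single site with rate matrix $\mathbf R$. In the homogeneous model $\{e^{t\mathbf R}:t>0\}$, every SR function attains it.*

*Proof.* By the chain rule, $\Phi(1)=R^T\mathbf JR$. By Cauchy–Schwarz, $(\ell^TR)^2\le(\ell^T\mathbf J^{-1}\ell)(R^T\mathbf JR)$. Equality holds when $\ell$ is proportional to $\mathbf JR$, which is automatic in dimension one. □

For K2P, the choice $\ell=\mathbf JR$ gives the optimal coefficients of [10, Lemma 5.1].

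## 3 The Decay of Information along a Path.

The first part of the next lemma is due to Ito and Dechant [12], and the second is the jump-process form of their inequality (41). The third part requires no reversibility. It is similar in spirit to the Aldous–Shepp bound on the variance of a hitting time [1], but concerns a single observation of the state.

**Lemma 3.1.** *Let $\mathbf R$ be a rate matrix on $q$ states, let $\mu_0$ be a distribution that is not stationary, and put $\mu_t=\mu_0e^{t\mathbf R}$. For $t>0$, the function $G(t)=\sum_x\mu_t'(x)^2/\mu_t(x)$ is positive and satisfies the following.*

1. *$G$ is non-increasing.*
2. *If $\mathbf R$ is reversible with respect to a positive distribution $\nu$, and $h(t)=-\frac{d}{dt}\mathrm{KL}(\mu_t\|\nu)$, then $h\cdot(1/G)'\ge2$.*
3. *$t^2G(t)\le(q-1)^2$.*

*Proof.* Since $\mu_t'=\mu_0\mathbf Re^{t\mathbf R}\ne0$, we have $G>0$. Restrict attention to the support of $\mu=\mu_t$, which no transition leaves. Put $u=\mu'/\mu$, and $\varphi_{xy}=\mu(x)\mathbf R(x,y)$ for $x\neq y$. For any row vector $v$ and function $f$,
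$$\sum_y(v\mathbf R)(y)f(y)=\sum_{x\ne y}v(x)\mathbf R(x,y)\big(f(y)-f(x)\big).$$
Apply this to $G=\sum\mu'u$ and to $G'=2\sum\mu''u-\sum\mu'u^2$, using $\mu'=\mu\mathbf R$ and $\mu''=\mu'\mathbf R$. We obtain
$$G=\sum_{x\ne y}\varphi_{xy}\big(u(y)-u(x)\big),\qquad -G'=\sum_{x\ne y}\varphi_{xy}\big(u(y)-u(x)\big)^2. \tag{1}$$
This proves the first part.

In the reversible case, summing over unordered pairs with positive rates gives
$$h=\sum_{\{x,y\}}(\varphi_{xy}-\varphi_{yx})\ln\frac{\varphi_{xy}}{\varphi_{yx}}\ \ge\ 2\sum_{\{x,y\}}\frac{(\varphi_{xy}-\varphi_{yx})^2}{\varphi_{xy}+\varphi_{yx}}.$$
By (1) and Cauchy–Schwarz, $G^2\le\frac12h\cdot(-G')$. This is the second part.

For the third part, number the states so that $u(1)\le u(2)\le\cdots$. Put $g_i=u(i+1)-u(i)$ and $J_i=\sum_{y>i}\mu'(y)$. The entries of $\mu'$ sum to zero, and the negative ones come first. Hence
$$0\le J_i\le\tfrac12\sum_y|\mu'(y)|\le\tfrac12\sqrt G .$$
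Summation by parts gives $G=\sum_iJ_ig_i$. Since $J_i$ is the net flow out of $\{1,\dots,i\}$, we have $J_i\le\sum_{x\le i<y}\varphi_{xy}$. Also, $(u(y)-u(x))^2\ge\sum_{x\le i<y}g_i^2$ whenever $x<y$. So (1) and Cauchy–Schwarz give
$$-G'\ \ge\ \sum_iJ_ig_i^2\ \ge\ \frac{G^2}{\sum_iJ_i}\ \ge\ \frac{2G^{3/2}}{q-1}.$$
Thus $(G^{-1/2})'\ge1/(q-1)$, and integration gives $G(t)^{-1/2}\ge t/(q-1)$. □

**Note:** The order $q^2$ is correct. Start at $0$ on the cycle $\mathbb Z_q$ and move forward at rate 1. Put $\theta=2\pi/q$ and $t=1/(1-\cos\theta)$. The mean of the fixed function $x\mapsto\sin(\theta x-t\sin\theta)$ has derivative $e^{-1}\sin\theta$ at time $t$, and its variance is at most 1. The Cramér–Rao inequality gives $t^2G(t)\ge e^{-2}\cot^2(\pi/q)$.

## 4 The Noise Floor of Reversible Processes.

### 4.1 The cost of a range of times.

**Theorem 4.1.** *Consider a reversible sequence process with entropy $H$. Let $0<t_0\le t_1$ and $L=\ln(t_1/t_0)$.*

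1. *Some $t\in[t_0,t_1]$ has $\Phi(t)\le H/(2+L)$. In particular, $\Phi(t)\le H/2$ for all $t$.*
2. *For every $0<\varepsilon\le L$,*
$$\mathcal E[t_0,t_1]\ \ge\ (1+\varepsilon)^{-2}\left(\frac{H}{2+L-\varepsilon}+\frac{4\pi^2}{\varepsilon^2}\right)^{-1}.$$

*Proof.* Let $\mu_t$ be the distribution of $(\sigma(X_0),X_t)$. This pair is a Markov chain in which only the second coordinate moves. It is reversible with respect to the product $\nu$ of its two marginals. Define $G$ and $h$ as in Lemma 3.1. Applying $\sigma$ to the second coordinate cannot increase Fisher information, so $I\le G$. If $\mu_0$ is stationary, then $I=0$ and both claims are immediate, so assume otherwise. Since $\mathrm{KL}(\mu_0\|\nu)=H$, we have $\int_0^{t_1}h\le H$.

Put $w=1/G$ and $K=\min_{[t_0,t_1]}t^2G(t)$, so that $w(t)\le t^2/K$ on $[t_0,t_1]$. Define
$$a(t)=\frac K{t_0}\quad(0<t<t_0),\qquad a(t)=\frac K{2t}\quad(t_0\le t\le t_1).$$
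By Lemma 3.1(2), $h+2a^2w'\ge2\sqrt{2a^2hw'}\ge4a$. Now $\int_0^{t_1}a=K(1+L/2)$. Integrating by parts on $[t_0,t_1]$ and using $w\geq0$, we get
$$\int_0^{t_1}a^2w'\le K^2\left(\frac{3w(t_0)}{4t_0^2}+\frac{w(t_1)}{4t_1^2}+\int_{t_0}^{t_1}\frac{w(t)}{2t^3}\,dt\right)\le K(1+L/2).$$
Therefore $H\ge4\int a-2\int a^2w'\ge K(2+L)$, which proves the first part.

For the second part, apply this bound on $[t_0,t_1/(1+\varepsilon)]$. It gives a time $s$ with $s^2G(s)\le H/(2+L-\varepsilon)$. By Lemma 3.1(1), $I\le G(s)$ throughout $[s,(1+\varepsilon)s]$. Apply Lemma 2.3 on this interval and divide by $(1+\varepsilon)^2s^2$. □

For a fixed $L>0$, taking $\varepsilon=k^{-1/3}$ shows that all reversible processes on DNA sequences of length $k$ satisfy
$$\mathcal E[t_0,t_1]\ \ge\ \frac{2+L-o(1)}{k\ln4}, \tag{2}$$
where the $o(1)$ term does not depend on the process.

### 4.2 Processes that reach the floor.

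**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,\frac1{10})$ and all $q\ge q_0(\varepsilon)$, some fully observed, irreducible, reversible process on $q$ states satisfies*
$$\mathcal E[1-\varepsilon,1]\le\frac{2+C\varepsilon}{\ln q},\qquad\max_{1-\varepsilon\le t\le1}\Phi(t)\ge\frac{\ln q}{2+C\varepsilon}.$$

*Proof Outline.* A walk with small steps in the hyperbolic plane drifts away from its starting point at some speed $\beta$. Its displacement has variance about $2\beta t$, so it measures $t$ with NMSE about $2/(\beta t)$. The region it can reach has area about $e^{\beta t}$. We fold the plane onto a modular surface of only slightly larger area, in a way that almost always allows the displacement to be recovered from the two endpoints. Discretizing this surface gives $\ln q\approx\beta t$. The complete proof is in Appendix A. □

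The geometry is suggested by Ledrappier's inequality between drift and entropy, which is tight on hyperbolic space [13], and by the cutoff of random walks on hyperbolic surfaces [9]. The proof uses neither result.

Take $q=4^k$ and identify states with sequences. Together with (2), Theorem 4.2 shows that *the least error of a reversible process on $k$ nucleotides is $(1+o(1))/(k\ln2)$*, when first $k\to\infty$ and then the range shrinks to a point.

The next lemma shows that Theorem 4.1(1) is also asymptotically tight for wide ranges.

**Lemma 4.3.** *For the walk on $\mathbb Z_q$ that moves in each direction at rate $\frac12$, and the range $[\ln q,\ q^2/\ln q]$, both $\min\Phi$ and $H/(2+L)$ tend to $\frac12$ as $q\to\infty$.*

*Proof.* Here $H=\ln q$ and $L=2\ln q-2\ln\ln q$, so $H/(2+L)\to\frac12$. Put $\theta=2\pi/q$ and $a=t(1-\cos\theta)$, which tends to zero uniformly on the range. The statistic $\cos(\theta(X_t-X_0))$ has mean $e^{-a}$ and variance
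$$\tfrac12\big(1-e^{-2a}\big)^2+\tfrac12e^{-4a}\big(e^{2a^2/t}-1\big)=(2+o(1))a^2 .$$
The Cramér–Rao inequality gives $\Phi(t)\ge a^2e^{-2a}/((2+o(1))a^2)$. Theorem 4.1 gives the matching upper bound on $\min\Phi$. □

### 4.3 Consequences for SR functions.

**Corollary 4.4.** *In a continuous-time reversible model on $q$ letters, every SR function has predicted NMSE at least $2/(k\ln q)$ on every path. The infimum over models, paths and SR functions is $(2+o(1))/(k\ln q)$ as $q\to\infty$.*

*Proof.* Apply Lemma 2.4 and Theorem 4.1 to a single site. For the upper bound, use the homogeneous model of the process in Theorem 4.2. □

The logdet function, which is the usual choice when no model is assumed, cannot share in this gain. Put
$$\kappa=\min_{r>0}\frac{e^r-1}{r^2}=1.544\ldots$$

**Lemma 4.5.** *Let $\mathbf P=e^{\mathbf R}$ with $\mathbf R$ irreducible and reversible. Let $\widehat{\mathbf P}$ be the row-normalized matrix of observed pair frequencies in $k$ independent sites. The asymptotic variance of $-\ln\det\widehat{\mathbf P}$ is at least $\kappa(\ln\det\mathbf P)^2/k$, whatever the size of the alphabet.*

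*Proof.* Let $\mathbf F=\mathrm{diag}(\Pi)\mathbf P$, which is symmetric and positive definite. In the linearization of $\ln\det\widehat{\mathbf P}$, a site with letters $(x,y)$ contributes $(\mathbf P^{-1}(y,x)-1)/\Pi(x)$. So $k$ times the asymptotic variance equals
$$V=\sum_{x,y}\mathbf F(x,y)\,\mathbf F^{-1}(x,y)^2-\sum_x\frac1{\Pi(x)} .$$
Fiedler's inequality [5] states that $\mathbf F\circ\mathbf F^{-1}-\mathbf I$ is positive semidefinite, where $\circ$ is the entrywise product. Hence the first sum is at least $\operatorname{tr}\mathbf F^{-1}=\sum_xe^{-\mathbf R}(x,x)/\Pi(x)$.

Put $r_x=-\mathbf R(x,x)$. The matrix $\mathbf R$ is diagonally similar to a symmetric matrix, so Jensen's inequality gives $e^{-\mathbf R}(x,x)\ge e^{r_x}$. Therefore
$$V\ge\sum_x\frac{e^{r_x}-1}{\Pi(x)}\ge\kappa\sum_x\frac{r_x^2}{\Pi(x)}\ge\kappa\Big(\sum_xr_x\Big)^2=\kappa(\ln\det\mathbf P)^2.\qquad\square$$

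For comparison, let the transition rate in K2P tend to zero. A site then becomes a pair of independent symmetric bits, each with non-trivial eigenvalue $e^{-r/2}$ for some $r>0$. Its precision is $r^2/(2(e^r-1))$. The optimal SR function therefore approaches a predicted NMSE of $2\kappa/k$ at the best $r$. For $k=500$ this is the 7.9% quoted in Section 1.

## 5 The Noise Floor of Irreversible Processes.

### 5.1 Independent sites.

**Theorem 5.1.** *Suppose that the $k$ sites evolve independently, each by a Markov chain on at most $q$ states. The chains may differ and need not be reversible. Then $\Phi(t)\le2(q-1)^2k$ for all $t$. For four-state sites, $\mathcal E[1,2]\ge1/(72k+16\pi^2)$.*

*Proof.* Revealing the ancestor cannot decrease Fisher information. Given the ancestor, we observe $2k$ independent chains, each run for time $t/2$. By Lemma 3.1(3), each carries information at most $(q-1)^2/t^2$ about $t$. For $q=4$ this gives $I\le18k$ on $[1,2]$, and Lemma 2.3 applies. □

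The Jukes–Cantor process has $\mathcal E[1,2]=O(1/k)$, as one sees by inverting the expected fraction of differing sites. With (2) and Theorem 5.1, this proves the three entries $k^{-1/2}$ in Table 1.

### 5.2 Interacting sites.

Applied to whole sequences, Lemma 3.1(3) allows a precision exponential in $k$. By the note following it, such precision does occur when an ancestor is compared with its descendant. Two taxa equidistant from their ancestor are far more limited: they can distinguish only $O(k)$ divergence times. The proof combines a product identity with the entropy bound on the variation of a martingale, as used by Neyman [15].

**Theorem 5.2.** *For every sequence process with entropy $H$, and all times $t_1<\dots<t_m$,*
$$\sum_{j=1}^{m-1}\|\mathbf F_{t_j}-\mathbf F_{t_{j+1}}\|_{TV}\le H .$$
*If the divergence time is uniform on these $m$ values, no rule identifies it with probability greater than $(1+H)/m$. Moreover, $\mathcal E[1,2]\ge\frac1{128}(1+H)^{-2}$.*

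*Proof.* Run the stationary chain on the negative time axis. Let $M_t$ be the conditional distribution of $\sigma(X_0)$ given the past up to time $-t/2$. By the Markov property it depends only on $X_{-t/2}$, so $\mathbf F_t=\mathsf E[M_t\otimes M_t]$.

Let $t<t'$. Given the past up to time $-t'/2$, the difference $\delta=M_t-M_{t'}$ has mean zero. The cross terms therefore vanish, and
$$\mathbf F_t-\mathbf F_{t'}=\mathsf E[\delta\otimes\delta].$$
Writing $\mathrm{Ent}$ for entropy, Pinsker's inequality gives
$$\|\mathbf F_t-\mathbf F_{t'}\|_{TV}\le\tfrac12\mathsf E\|\delta\|_1^2\le\mathsf E\,\mathrm{KL}(M_t\|M_{t'})=\mathsf E\,\mathrm{Ent}(M_{t'})-\mathsf E\,\mathrm{Ent}(M_t).$$
The right side telescopes, and $0\le\mathsf E\,\mathrm{Ent}(M_t)\le H$. This proves the first claim.

The best rule succeeds with probability $\frac1m\sum_z\max_j\mathbf F_{t_j}(z)$. Since
$$\max_j\mathbf F_{t_j}(z)\le\mathbf F_{t_1}(z)+\sum_{j<m}\big(\mathbf F_{t_{j+1}}(z)-\mathbf F_{t_j}(z)\big)_+,$$
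this probability is at most $(1+H)/m$.

Finally, take $m=\lceil2(1+H)\rceil$ equally spaced times from 1 to 2. For at least one of them, rounding $\widehat t$ to the nearest of the $m$ times fails with probability at least $\frac12$. Failure implies $|\widehat t-t|\ge1/(4(1+H))$. As $t\le2$, the last claim follows. □

For DNA this gives $\mathcal E[1,2]=\Omega(1/k^2)$. The order is attained by a process in which a mutator travels around a circular sequence.

**Theorem 5.3.** *For every large $k$ there is a fully observed irreducible process on $\{\mathtt A,\mathtt G,\mathtt C,\mathtt T\}^k$, with uniform stationary distribution, for which $\mathcal E[1,2]=O(1/k^2)$.*

*Proof.* Use $s=\lceil\log_2k\rceil$ letters to encode a counter in $\mathbb Z_M$, where $M=4^s\ge k^2$. Arrange the other $m=k-s$ letters in a circle, and attach letter $j\in\{0,\dots,m-1\}$ to the counter value $\lfloor jM/m\rfloor$. The counter advances by one at rate $2M/5$. When it arrives at the value attached to a letter, that letter is redrawn uniformly. Each step preserves the uniform distribution. A full turn can write any word, so the process is irreducible.

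In each lineage the number of steps is Poisson with mean $Mt/5$. The number $N_i$ of redraws in lineage $i$ is within 1 of $m/M$ times its number of steps. Since $m^2\le M$, we have $\mathsf E(N_i-mt/5)^2=O(1)$ for $t\le2$. The same bound holds for $N=\max(N_1,N_2)$. By Chebyshev's inequality, $\Pr[N\ge m/2]=O(m^{-2})$.

Condition on the two counter trajectories, and suppose that $N<m/2$. The counters start at the same value, so the two circles agree outside an arc of $N$ letters. Inside this arc, the letters differ independently with probability $\frac34$.

Let $B$ be the length of the shortest arc containing all the differences, with $B=0$ if there are none. Because $N<m/2$, this shortest arc lies inside the redrawn one. So $N-B$ is non-negative and at most the sum of the two runs of agreement at the ends of the redrawn arc. These runs have geometric tails, and hence bounded second moments. The estimator $\widehat t=5B/m$ always lies in $[0,5]$, so it satisfies $\mathsf E(\widehat t-t)^2=O(m^{-2})$. □

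This completes Table 1.

## 6 Discussion.

Choosing the SR function well attains the precision of the underlying process, and for a reversible process this precision is at most half the entropy of the sequence. Interactions and hidden states can therefore improve on the best K2P distance only by a constant factor, as long as the process stays reversible. Combined with irreversibility, interactions can square the relative error. The processes that reach these limits were built for that purpose and are not proposed as biological models. The following questions remain open.

- For identically distributed reversible four-state sites, we have placed the least predicted NMSE between $1/(k\ln2)\approx1.44/k$ and $2\kappa/k\approx3.09/k$. Is the upper value correct?

- We have shown that $H/(2+L)$ is the right bound on the worst precision in the limits of narrow and wide ranges. We do not know whether it is attained for a fixed $L>0$.

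- The process of Theorem 5.3 couples every site to one counter. Can interactions of bounded range beat the relative error $k^{-1/2}$ on a fixed range of times?

## A Proof of Theorem 4.2.

Fix $\varepsilon$. Implied constants may depend on $\varepsilon$ but not on $q$, and null sets are ignored.

Let $\mathbb H$ be the upper half-plane with hyperbolic distance $\rho$ and area $m=dx\,dy/y^2$. Let $\Gamma=\mathrm{PSL}_2(\mathbb Z)$, whose translates of $D=\{|\operatorname{Re}z|\le\frac12,\ |z|\ge1\}$ tile $\mathbb H$. We use the standard formulae
$$\cosh\rho(i,x+iy)=\frac{x^2+y^2+1}{2y},\qquad2\cosh\rho(i,\gamma i)=\|\gamma\|^2, \tag{3}$$
where $\|\gamma\|^2$ is the sum of the squared entries of $\gamma$. Also, $\ln\operatorname{Im}z$ is 1-Lipschitz with respect to $\rho$.

**Step 1: one jump.** Let $z'$ be uniform in the hyperbolic disc of radius $\varepsilon$ about $z$, and put $\xi=\ln\operatorname{Im}z-\ln\operatorname{Im}z'$. The distribution of $\xi$ does not depend on $z$, because the maps $z\mapsto az+b$ with $a>0$ and $b$ real are isometries that act transitively. We have $|\xi|\le\varepsilon$. Since $\operatorname{Im}z$ is harmonic, $\mathsf Ee^{-\xi}=1$. Hence
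$$\beta:=\mathsf E\xi=\mathsf E\big(e^{-\xi}-1+\xi\big)\ge\tfrac12e^{-\varepsilon}\,\mathsf E\xi^2>0. \tag{4}$$
Set $n=\ln q/((1+4\varepsilon)\beta)$. We work with times in $[(1-\varepsilon)n,n]$ and rescale at the end.

**Step 2: a walk on cells.** Let $D_n=D\cap\{\operatorname{Im}z\le n^3\}$, so that $m(D\setminus D_n)=n^{-3}$. A Euclidean grid of mesh $1/n$ cuts $D_n$ into $O(n^5)$ *base cells*, each of hyperbolic diameter $O(1/n)$. A *cell* is a set $\gamma A$, with $\gamma\in\Gamma$ and $A$ a base cell.

Start from a uniform point $Z_0\in D_n$ and take steps at rate 1. A step first redraws the point uniformly within its cell. It then proposes a uniform point in the disc of radius $\varepsilon$ about the redrawn point. The proposal is accepted if it lies in a cell. Write $\gamma_tA_t$ for the cell containing $Z_t$.

The cells form a Markov chain. Its rate from $B$ to $B'\neq B$ is $c(B,B')/m(B)$, where
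$$c(B,B')=\frac{(m\times m)\{(z,z')\in B\times B':\rho(z,z')<\varepsilon\}}{\text{area of a disc of radius }\varepsilon}.$$
The function $c$ is symmetric and $\Gamma$-invariant.

**Step 3: folding.** By Bertrand's postulate, choose a prime $p$ with $1\le p\,e^{-(1+3\varepsilon)\beta n}\le3$. The group $\Gamma$ acts on the right on the $p+1$ points of the projective line over $\mathbb F_p$. Let $\omega$ be a uniform point of this line, independent of the walk, and define
$$X_t=(\omega\gamma_t,\ A_t).$$
This is a Markov chain. Its rate from $(\omega_1,A)$ to a different state $(\omega_2,A')$ is
$$\frac1{m(A)}\sum_{\gamma:\ \omega_1\gamma=\omega_2}c(A,\gamma A').$$
Since $c(A,\gamma A')=c(A',\gamma^{-1}A)$, the chain is reversible with respect to $\Pi(\omega_1,A)\propto m(A)$, and it starts in this distribution. It has $O(pn^5)$ states, which is at most $q$ for large $q$.

**Step 4: where the walk ends.** Fix $t\in[(1-\varepsilon)n,n]$, and let $N$ be the number of steps up to time $t$. Let $\xi_1,\xi_2,\dots$ be the values of $\xi$ for the successive proposals. They are i.i.d. and independent of $N$. Put $S_j=\xi_1+\dots+\xi_j$. Each of the following events fails with probability $O(n^{-2})$, uniformly in $t$.

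1. *$N\le2n$ and $S_N\le(1+\varepsilon)\beta n$.* This is a Chernoff bound for Poisson sums of bounded variables.
2. *$e^{-S_j}\le n^2$ for all $j$.* This is the maximal inequality for the martingale $e^{-S_j}$, which has mean 1.
3. *None of the first $2n$ proposals is rejected.* Before each proposal, the redrawn point is uniform on $D_n$ modulo $\Gamma$, by stationarity of the base cell. The proposal kernel is symmetric and $\Gamma$-invariant. So each rejection has probability at most $m(D\setminus D_n)/m(D_n)=O(n^{-3})$.

Assume that all three hold. The redraws change $\ln\operatorname{Im}Z$ by $O(1)$ in total, so after $j\le N$ steps
$$\ln\operatorname{Im}Z=\ln\operatorname{Im}Z_0-S_j+O(1). \tag{5}$$
The height is therefore $O(n^5)$ throughout. Each step moves the real part by $O(n^5)$, so $|\operatorname{Re}Z_t|=O(n^6)$. Also, $1/\operatorname{Im}Z_t=O(e^{(1+\varepsilon)\beta n})$. By (3),
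$$\cosh\rho(i,Z_t)=O\big(n^{12}e^{(1+\varepsilon)\beta n}\big).$$
Since $\gamma_t^{-1}Z_t\in D_n$, we have $\rho(\gamma_ti,Z_t)\le3\ln n+O(1)$. For large $q$, it follows that $\gamma_t$ belongs to
$$\mathcal S=\{\gamma\in\Gamma:\|\gamma\|^2\le T\},\qquad T=e^{(1+2\varepsilon)\beta n}.$$

**Step 5: unfolding.** Fix a small disc inside $D$. Its translates by $\mathcal S$ are disjoint, and by (3) they lie within distance $\ln T+O(1)$ of $i$. Comparing areas gives $|\mathcal S|=O(T)$.

The entries of a member of $\mathcal S$ have absolute value at most $\sqrt T<p/2$. Distinct members therefore remain distinct in $\mathrm{PSL}_2(\mathbb F_p)$. A non-identity element of that group fixes at most two points of the projective line. Condition on a walk with $\gamma_t\in\mathcal S$. The probability that another $\gamma\in\mathcal S$ satisfies $\omega\gamma=\omega\gamma_t$ is at most
$$2|\mathcal S|/(p+1)=O(e^{-\varepsilon\beta n}).$$
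So, except with probability $O(n^{-2})$, the events of Step 4 hold and the pair $(X_0,X_t)$ determines $\gamma_t$ within $\mathcal S$.

**Step 6: the estimator.** Fix a point $z_A$ in each base cell $A$. Given the observed states $(\omega_1,A)$ and $(\omega_2,A')$, look for $\gamma\in\mathcal S$ with $\omega_1\gamma=\omega_2$. If there is exactly one, let $\widehat t$ be
$$\big(\ln\operatorname{Im}z_A-\ln\operatorname{Im}\gamma z_{A'}\big)/\beta,$$
truncated to $[0,n]$. Otherwise put $\widehat t=0$.

By (5), outside an event of probability $O(n^{-2})$, the value before truncation is $S_N/\beta+O(1)$. The compound Poisson variable $S_N/\beta$ has mean $t$. By (4), its variance is $t\,\mathsf E\xi^2/\beta^2\le2e^\varepsilon t/\beta$. Truncation does not increase the error, and the exceptional event contributes $O(1)$. Hence, uniformly for $t\in[(1-\varepsilon)n,n]$,
$$\mathsf E_t\big[(\widehat t-t)^2\big]\le\frac{2e^\varepsilon t}{\beta}+O(\sqrt n). \tag{6}$$

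**Step 7: conclusion.** To obtain exactly $q$ states, split one state into several copies. The copies keep its outgoing rates and share its incoming rates and stationary mass equally. This preserves reversibility, and merging the copies recovers the original chain. To obtain irreducibility, add $\eta\,\Pi(y)$ to every rate $\mathbf R(x,y)$ with $x\neq y$. This also preserves reversibility. By continuity, (6) still holds when $\eta>0$ is small enough.

Dividing (6) by $t^2$ gives
$$\mathcal E[(1-\varepsilon)n,n]\le\frac{2e^\varepsilon+o(1)}{(1-\varepsilon)\beta n}=\left(\frac{2e^\varepsilon(1+4\varepsilon)}{1-\varepsilon}+o(1)\right)\frac1{\ln q}.$$
Next, apply Lemma 2.3 on this interval, which has length $\varepsilon n$. With (6), it shows that $\max I\ge(1-o(1))\beta/(2e^\varepsilon n)$. Consequently
$$\max\Phi\ge(1-o(1))\,\frac{(1-\varepsilon)^2}{2e^\varepsilon(1+4\varepsilon)}\,\ln q .$$
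Multiplying all rates by $n$ moves the interval to $[1-\varepsilon,1]$ and changes neither quantity. Both claims follow with an absolute constant $C$. □
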